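\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{pro}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\N}{\mathcal N}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{$H_2/H_\infty$ Control with Nearly Linear Observation:\\ A Dichotomy for the Gain of Conditional-Mean Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how far the partially observed bounded real lemma of Xiao, Yang and Meng extends beyond linear sensors. The plant is linear and time-invariant on a finite horizon, with a centered Gaussian initial state and independent noises. The disturbance is adapted to the observations, the control is $u=U\widehat x$ with $\widehat x$ the conditional mean, and the sensor $Ex$ is replaced by $Ex+\varphi(x)$. If $U(t)$ vanishes on $\ker E\cap\ker EA$ for all $t$, a small smooth $\varphi$ changes the incremental $H_\infty$ gain by at most a constant times its $C^1$ norm. If $U(0)$ does not vanish on this subspace, then, under a nondegeneracy assumption, the gain is infinite for a residual set of smooth perturbations, including arbitrarily small ones. For constant nondegenerate gains this is an exact criterion. In an explicit three-state example, an arbitrarily small analytic nonlinearity forces every nominally $H_2$-optimal controller to have infinite gain.
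\end{abstract}

\section{Introduction}\label{sec1}

\IEEEPARstart{M}{ixed} $H_2/H_\infty$ control asks for small output energy together with a guaranteed level of disturbance attenuation \cite{BH}. Limebeer, Anderson and Hendel \cite{LAH} obtained such controllers from a Nash game and two coupled Riccati equations. Chen and Zhang \cite{CZ} carried their method over to It\^o systems.

When the state is hidden, the usual remedy is to feed back its conditional mean, as in the separation theorem of Wonham \cite{Won} and the work of Sun and Xiong \cite{SX}. Yu and Yue \cite{YY} treated partially observed zero-sum games, and Xiang and Shi \cite{XS} treated $H_\infty$ constraints under partial information. Xiao, Yang and Meng \cite{XYM} solved the $H_2/H_\infty$ game in which both players are adapted to a linear noisy observation. Their bounded real lemma has a notable feature: the gain of the feedback $u=U\widehat x$ equals that of the state feedback $u=Ux$, \emph{whatever the linear sensor is}. One might therefore expect a slightly nonlinear sensor to be harmless, since the conditional mean accounts for the nonlinearity exactly.

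Known robustness results for nonlinear filters do not decide this question. Clark \cite{Clark} and Clark and Crisan \cite{CC} obtained Lipschitz continuity on bounded sets of observation paths. Bhatt, Kallianpur and Karandikar \cite{BKK} proved continuity in the law of the signal. In discrete time, Calvello et al.\ \cite{CMSV} proved local Lipschitz dependence on the model for fixed data, and Wang and Gorodetsky \cite{WG} proved Lipschitz bounds for the Bayesian update. An $H_\infty$ bound needs more, for three reasons.

First, an adapted disturbance can wait for a rare observation path and act only there. The probability of the path cancels from the gain, so the bound must be uniform over all posteriors that can occur.

Second, the inputs now affect the estimation error. The filter is in general infinite-dimensional, and the conditional variance can be unbounded.

Third, a change in the estimate returns to the sensor through the feedback loop and may be amplified repeatedly.

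The quadrotor model of \cite{XYM} illustrates the answer. It consists of double integrators with position sensors, so the controller uses estimated positions and velocities. In our setting its guarantee survives every sufficiently small smooth sensor perturbation. With a first-order motor lag, the controller also uses an estimated acceleration. For almost every initial covariance, arbitrarily small perturbations then make the gain infinite.

We consider time-invariant plants with independent noises, a centered Gaussian initial state and the sensor $Ex+\varphi(x)$, where $\varphi$ may depend on the whole state. Put $\N=\ker E\cap\ker EA$. The contributions are as follows.
\begin{enumerate}
\item If $U(t)\N=\{0\}$ for all $t$, we extend the bounded real lemma to smooth $\varphi$ of small $C^1$ norm, with an error linear in that norm (Theorem \ref{thm:upper}). We know of no earlier gain bound of this kind for an exact nonlinear filter in feedback.
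\item If $U(0)\N\ne\{0\}$ and the nondegeneracy Assumption \ref{a3} holds, the gain is infinite for generic $\varphi$ (Theorem \ref{thm:lower}). Thus the extension stops at the first derivative of the measured output. The Riccati strategies nevertheless remain an approximate Nash equilibrium for small $\varphi$ (Proposition \ref{prop:nash}).
\item For one explicit plant and analytic sensor, no controller of any structure is both nominally $H_2$-optimal and of finite gain (Theorem \ref{thm:example}).
\end{enumerate}
The negative results recall Doyle's example \cite{Doyle} on LQG margins. Here, however, the controller knows the model exactly and also knows the disturbance.

Section \ref{sec2} formulates the problem, and Section \ref{sec3} develops the filter and its error bounds. Sections \ref{sec4} and \ref{sec5} prove the upper and lower bounds. Section \ref{sec6} gives examples, and Section \ref{sec7} concludes.

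\section{Preliminaries}\label{sec2}

\subsection{Notations}
Fix $T>0$. Let $W$ and $\widetilde W$ be standard Brownian motions, with $W$ of dimension $d$, and let $x_0\sim N(0,\Sigma_0)$ take values in $\RR^n$. These three objects are independent and generate the completed filtration $\mathbb F=\{\mathcal F_t\}$. For a process $f$, write $\|f\|^2=\EE\int_0^T|f_t|^2\dd t$.

Let $C_b^\infty$ be the space of smooth maps $\varphi:\RR^n\to\RR^d$ for which all the norms
\[
|\varphi|_j=\sum_{i=0}^j\sup_x|\nabla^i\varphi(x)|
\]
are finite. Let $C_0^\infty$ be the closure in $C_b^\infty$ of the compactly supported maps $C_c^\infty$. It is a Fr\'echet space, so its residual subsets are dense. The letter $C$ denotes constants that may change from line to line.

\subsection{Problem Statement}
We consider the system
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dd x_t&=(Ax_t+B_1v_t+B_2u_t)\dd t+D\,\dd\widetilde W_t,\\
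\dd y_t&=h(x_t)\dd t+\dd W_t,\qquad y_0=0,\\
z_t&=(Qx_t,u_t),\qquad h(x)=Ex+\varphi(x).
\end{aligned}\right.
\end{equation}
For $\varphi=0$ this is the model of \cite{XYM} with independent noises, normalized sensor noise and no affine terms. The first two assumptions below are always in force. The third is needed only for the lower bound.

\begin{ass}\label{a1}
The matrices $A,B_1,B_2,D,E,Q$ are constant, and $\varphi\in C_b^\infty$.
\end{ass}
\begin{ass}\label{a2}
The feedback gain $U(\cdot)$ is deterministic and continuous on $[0,T]$.
\end{ass}
\begin{ass}\label{a3}
$\Sigma_0>0$, $B_1\neq0$ and $(A+B_2U(0))\Sigma_0E^\top\ne0$.
\end{ass}

The last condition holds for almost every $\Sigma_0>0$ as soon as $E$ and $A+B_2U(0)$ are nonzero.

Let $\Y_t$ be the completion of $\sigma(y_s:s\le t)$, and write $\widehat f_t=\EE[f_t\mid\Y_t]$. A pair $(u,v)$ is \emph{admissible} if it is $\mathbb F$-progressive, square integrable and adapted to the observation it generates.

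\begin{defn}\label{def:gain}
Let $\mathcal V_\varphi$ be the set of disturbances $v$ belonging to an admissible pair with $u_t=U(t)\widehat x_t$. This pair is unique by Lemma \ref{lem:loop}, and we mark its trajectories with the superscript $v$. The gain is
\[
\|L_\varphi\|=\sup_{0\ne v\in\mathcal V_\varphi}\frac{\|z^v-z^0\|}{\|v\|}.
\]
\end{defn}

This is the incremental gain of \cite[Definition 2]{XYM}. As in the proof of their bounded real lemma \cite[Lemma 9]{XYM}, the two trajectories share the feedback law, the initial state and the noise. For $\varphi=0$ the gain is the norm of the deterministic operator
\[
L_0v=(Q\bar w,U\bar w),\qquad \dot{\bar w}=(A+B_2U)\bar w+B_1v,\quad \bar w_0=0.
\]
We denote the transition matrix of $A+B_2U$ by $\Psi(t,s)$.

\begin{pro}
For which plants and gains does $\|L_0\|<\gamma$ imply $\|L_\varphi\|<\gamma$, or merely $\|L_\varphi\|<\infty$, for all small $\varphi$?
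\end{pro}

\section{Filtering Equation}\label{sec3}

Decompose $x=\xi+w$, where
\[
\dd\xi=A\xi\,\dd t+D\,\dd\widetilde W,\quad \xi_0=x_0,\qquad
\dot w=Aw+B_1v+B_2u,\quad w_0=0 .
\]
For observation-adapted inputs, $w$ is observed, and so is
\begin{equation}\label{ybar}
\bar y_t=y_t-\int_0^tEw_s\dd s=W_t+\int_0^t\big[E\xi_s+\varphi(\xi_s+w_s)\big]\dd s .
\end{equation}

We use the Kallianpur--Striebel formula \cite{KS} in Clark's pathwise form \cite{Clark}. Let $(x_0',\widetilde W',\xi')$ be a copy of $(x_0,\widetilde W,\xi)$ on another space $(\Omega',\PP')$. Fix a continuous path $\bar y$ and an absolutely continuous path $w$, both starting at zero. Put $x'=\xi'+w$, $H=E\xi'+\varphi(x')$ and
\begin{equation}\label{ell}
\ell_t=\langle\bar y_t,H_t\rangle-\int_0^t\langle\bar y_s,\dd H_s\rangle-\frac12\int_0^t|H_s|^2\dd s,\qquad
\pi_t=\frac{e^{\ell_t}\,\PP'}{\EE'e^{\ell_t}},\qquad \Phi_t(\bar y,w)=\pi_t(\xi'_t).
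\end{equation}
The first two terms of $\ell_t$ define $\int_0^t\langle H,\dd\bar y\rangle$ by parts. Other integrals against $\dd\bar y$ on $\Omega'$ are understood in the same way.

\begin{lem}\label{lem:bayes}
Let $(u,v)$ be observation-adapted with integrable paths. Then $\pi_t$, evaluated at the realized $(\bar y,w)$, is the conditional law of $(x_0,\widetilde W)$ given $\Y_t$.
\end{lem}
\begin{proof}
The inputs are nonanticipative functionals of $y$. By switching them off when $\int(|u|+|v|)$ reaches a given level, and then letting the level increase, we may assume that $w$ is bounded. Conditionally on $(x_0,\widetilde W)$, the drift of $y$ is then bounded. Girsanov's theorem gives an equivalent measure under which $y$ is a Brownian motion independent of $(x_0,\widetilde W)$, whose law is unchanged. The likelihood in Bayes' formula is
\[
\exp\Big(\int_0^t\langle H+Ew,\dd y\rangle-\frac12\int_0^t|H+Ew|^2\dd s\Big).
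\]
It equals $e^{\ell_t}$ times a factor that does not depend on $\xi'$.
\end{proof}

The closed loop therefore consists of \eqref{ybar} and
\begin{equation}\label{loop}
\dot w_t=(A+B_2U)w_t+B_2U\Phi_t(\bar y,w)+B_1v_t .
\end{equation}

\begin{lem}\label{lem:loop}
(a) If $\sup_{s\le t}|\bar y_s|\le b$, then $|\Phi_t(\bar y,w)|\le C_{b,\varphi}(1+\int_0^t|\dot w|\dd s)$.

(b) Fix the paths of $\xi$ and $W$. For each $v\in L^1[0,T]$, equations \eqref{ybar} and \eqref{loop} have a unique solution. It is causal in $v$, and $(\bar y,w,\Phi)$ is continuous in $(v,\varphi)$, uniformly in $t$. The map $v\mapsto\Phi_t$ is Fr\'echet differentiable on $L^1$, with derivative Lipschitz on bounded sets.

(c) A square-integrable $\mathbb F$-progressive $v$ lies in $\mathcal V_\varphi$ if and only if it is adapted to the observation of this solution.
\end{lem}
\begin{proof}
Expand $\dd H$ by It\^o's formula. Then $\ell_t+\frac12\int_0^t|H|^2$ is the sum of a term bounded by $C(1+\sup|\xi'|+\int_0^t|\dot w|)$ and an It\^o integral with bounded integrand. Hence both $\log\EE'e^{2\ell_t}$ and $-\log\EE'e^{\ell_t}\le-\EE'\ell_t$ are at most $C(1+\int_0^t|\dot w|)$. Part (a) follows from
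\[
e^{|\Phi_t|}\le\pi_t(e^{|\xi_t'|})\le(\EE'e^{2|\xi_t'|})^{1/2}(\EE'e^{2\ell_t})^{1/2}/\EE'e^{\ell_t}.
\]

The same expansion bounds all $\PP'$-moments of $e^{\ell_t}$ and of the first two directional derivatives of $\ell_t$ in $(\bar y,w)\in C\times W^{1,1}$. The bounds are uniform in $t$, in unit directions and on bounded sets. Differentiating under $\EE'$ shows that $\Phi_t$ and its derivative are Lipschitz on bounded sets. Likewise, $\Phi_t$ is locally Lipschitz in $\varphi$ for the norm $|\cdot|_2$. By \eqref{ybar}, $\bar y$ is bounded independently of $w$. Thus \eqref{loop} is a causal equation of linear growth whose right side has a locally Lipschitz derivative. Picard iteration and Gronwall's inequality give (b).

If $v$ is adapted to $y$, substitute $\bar y=y-\int Ew$ in \eqref{loop}. Uniqueness for the resulting causal equation shows that $w$ and $u=U(w+\Phi)$ are adapted to $y$. Lemma \ref{lem:bayes} gives $\Phi=\widehat\xi$, so $u=U\widehat x$, and $u$ is square integrable by \eqref{loop}. Conversely, by Lemma \ref{lem:bayes}, every admissible pair with $u=U\widehat x$ solves \eqref{loop}.
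\end{proof}

In particular, $\mathcal V_\varphi$ contains all deterministic square-integrable disturbances, and it is closed under $v\mapsto v1_{[0,\tau]}$. Set $\bar w=w^v-w^0$ and $\eta=U(\widehat\xi^{\,v}-\widehat\xi^{\,0})$. Then
\begin{equation}\label{diff}
\dot{\bar w}=(A+B_2U)\bar w+B_1v+B_2\eta,\qquad z^v-z^0=(Q\bar w,\,U\bar w+\eta).
\end{equation}
For a linear sensor $\eta=0$. To control $\eta$ in general, we measure how quickly a wide posterior contracts. For an admissible pair, write $\|Y\|_{p|s}=\EE[|Y|^p\mid\Y_s]^{1/p}$ and define
\[
\rho_t=\max\Big\{\frac1T,\ \max_{0\le j<n}\|EA^j(\xi_t-\widehat\xi_t)\|_{16|t}^{1/(j+1/2)}\Big\},\qquad
\rho_{s,t}=\min\Big\{\rho_s,\frac1{t-s}\Big\}.
\]
We compute $\rho_t$ from $\pi_t$, so that it is jointly measurable. Note that $\rho_{s,t}\ge1/T$ and
\begin{equation}\label{integral}
\int_s^T\rho_{s,t}^{\,b}\,\dd t\le\frac b{b-1}\rho_s^{\,b-1}\qquad(b>1).
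\end{equation}
In the next two lemmas $|\varphi|_0\le1$, and the constants depend only on $A,D,E,T$.

\begin{lem}\label{lem:error}
For every admissible pair, $s<t$, $q\in[s,t]$ and $0\le j<n$,
\[
\big\|EA^j(\xi_q-\EE[\xi_q\mid\Y_t])\big\|_{16|s}\le C\rho_{s,t}^{\,j+1/2},\qquad \|\rho_t\|_{8|s}\le C\rho_{s,t}.
\]
\end{lem}
\begin{proof}
By the Cayley--Hamilton theorem, $e^{Al}=\sum_{i<n}\alpha_i(l)A^i$, with analytic functions $\alpha_i(l)=l^i/i!+O(l^n)$. The Gram matrix of the functions $\Delta^{-i}\alpha_i(\Delta\,\cdot)$ on $[0,1]$ is continuous and nonsingular for $\Delta\in[0,T]$. Taking $\Delta=t-s$, we obtain scalar functions $k_i$ with
\[
\int_0^\Delta k_i\alpha_j\,\dd l=\delta_{ij},\qquad \|k_i\|_{L^2}\le C\Delta^{-i-1/2}.
\]
By \eqref{ybar},
\[
\int_s^tk_i(l-s)\dd\bar y_l-EA^i\xi_s=\int_s^tk_i(l-s)\Big(\dd W_l+\big[E(\xi_l-e^{A(l-s)}\xi_s)+\varphi(x_l)\big]\dd l\Big).
\]
The right side has $\|\cdot\|_{16|s}$ norm at most $C\Delta^{-i-1/2}$. The estimate $EA^i\widehat\xi_s$ has error at most $\rho_s^{i+1/2}$ in the same norm. Choosing between the two according to $\rho_s$ gives a $\Y_t$-measurable estimate of $EA^i\xi_s$ with error at most $C\rho_{s,t}^{i+1/2}$.

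Next,
\[
EA^j\xi_q=\sum_{i<n}\alpha_i^{(j)}(q-s)EA^i\xi_s+EA^j(\xi_q-e^{A(q-s)}\xi_s).
\]
Since $q-s\le1/\rho_{s,t}\le T$, we have $|\alpha_i^{(j)}(q-s)|\le C\rho_{s,t}^{j-i}$. The last term has bounded conditional moments. Thus $EA^j\xi_q$ has a $\Y_t$-measurable estimate with error at most $C\rho_{s,t}^{j+1/2}$, and the conditional mean has at most twice this error. This is the first inequality. The second follows from it with $q=t$ and Jensen's inequality, because $8/(j+1/2)\le16$.
\end{proof}

\begin{lem}\label{lem:clock}
There is $\alpha>0$ such that, for every admissible pair and $s<t$,
\[
\EE\Big[\exp\Big(2\alpha\int_s^t\rho_q\dd q\Big)\Bigm|\Y_s\Big]\le2\,(\rho_s/\rho_{s,t})^{1/2}.
\]
\end{lem}
\begin{proof}
We use a weighted form of Khasminskii's iteration \cite{Kh}. Put $b=1/(t-s)$ and $\tilde\rho_q=\max\{\rho_q,b\}$. Lemma \ref{lem:error} and \eqref{integral} give
\[
\EE\Big[\int_q^t\tilde\rho_l^{3/2}\dd l\Bigm|\Y_q\Big]\le C_0\tilde\rho_q^{1/2},\qquad s\le q\le t.
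\]
Write $(\int_s^t\tilde\rho)^j/j!$ as the integral of $\tilde\rho_{q_1}\cdots\tilde\rho_{q_j}$ over $q_1<\dots<q_j$, and insert the factor $(\tilde\rho_{q_j}/b)^{1/2}\ge1$. Conditioning successively at $q_{j-1},\dots,q_1,s$ bounds its conditional expectation by
\[
C_0^j(\tilde\rho_s/b)^{1/2}=C_0^j(\rho_s/\rho_{s,t})^{1/2}.
\]
Sum the exponential series with $\alpha=1/(4C_0)$.
\end{proof}

\section{Bounded Real Lemma with Nonlinear Observation}\label{sec4}

In this section we suppose that
\begin{equation}\label{PD}
U(t)\N=\{0\}\quad\text{for all }t\in[0,T],\qquad \N=\ker E\cap\ker EA .
\end{equation}
Equivalently, $|U(t)x|\le C(|Ex|+|EAx|)$. We write $\eps=|\varphi|_1\le1$. Constants depend only on the system matrices, $U$ and $T$. In particular, they do not depend on $\varphi$, $v$ or $\Sigma_0$.

\begin{lem}\label{lem:kernel}
There is $\eps_0>0$ with the following property. If $\eps\le\eps_0$ and $v\in\mathcal V_\varphi$, the pathwise derivative of $U(t)\Phi_t$ at $v$ has the form $\delta v\mapsto\int_0^tR(t,s)B_1\delta v_s\dd s$, where $R$ is continuous in $s$ and
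\begin{equation}\label{Rbound}
\|R(t,s)\|_{4|s}\le C\eps\,\rho_s^{1/4}\rho_{s,t}^{3/4}.
\end{equation}
\end{lem}
\begin{proof}
Let $\delta\eta_t=U(t)\delta\Phi_t$ and $f=B_1\delta v+B_2\delta\eta$. Linearizing \eqref{loop}, \eqref{ybar} and \eqref{ell} gives $\delta w_q=\int_0^q\Psi(q,s)f_s\dd s$ and
\[
\delta\ell_t=\int_0^t(\dd\bar y_q-H_q\dd q)^\top\nabla\varphi(x'_q)\delta w_q+\int_0^tH_q^\top\nabla\varphi(x_q)\delta w_q\,\dd q .
\]
Since $\delta\Phi_t=\Cov_{\pi_t}(\xi'_t,\delta\ell_t)$, we obtain
\begin{equation}\label{volterra}
\delta\eta_t=\int_0^tK(t,s)(B_1\delta v_s+B_2\delta\eta_s)\dd s,
\end{equation}
where
\begin{align*}
K(t,s)&=\Cov_{\pi_t}\Big(U(t)\xi'_t,\ S'(t,s)+\int_s^tH_q^\top\nabla\varphi(x_q)\Psi(q,s)\dd q\Big),\\
S'(t,s)&=\int_s^t(\dd\bar y_q-H_q\dd q)^\top\nabla\varphi(x'_q)\Psi(q,s).
\end{align*}
The interchange of integrals holds for smooth $\bar y$ and extends by continuity. For each sample path, $K$ is bounded and is continuous in $s$.

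The kernel depends on the hidden state through $\nabla\varphi(x_q)$, but it has an observable majorant. By Lemma \ref{lem:bayes}, the law of $S'(t,s)$ under $\pi_t$ is the conditional law, given $\Y_t$, of
\[
S(t,s)=\int_s^t\dd W_q^\top\nabla\varphi(x_q)\Psi(q,s).
\]
Here integration by parts produces no bracket, because $W$ and $\widetilde W$ are independent. Under $\pi_t$, the factor $\nabla\varphi(x_q)$ is a constant of size at most $\eps$. The Cauchy--Schwarz inequality therefore gives $|K(t,s)|\le\bar K(t,s)$, where
\[
\bar K(t,s)=\|U(t)(\xi_t-\widehat\xi_t)\|_{2|t}\Big(\|S(t,s)\|_{2|t}+C\eps\int_s^t\big(1+\|E(\xi_q-\EE[\xi_q\mid\Y_t])\|_{2|t}\big)\dd q\Big)
\]
is $\Y_t$-measurable. By \eqref{PD} and Lemma \ref{lem:error}, the first factor has $\|\cdot\|_{16|s}$ norm at most $C\rho_{s,t}^{3/2}$. By the Burkholder--Davis--Gundy inequality and Lemma \ref{lem:error} with $j=0$, the second has norm at most $C\eps(t-s)^{1/2}$. Hence
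\begin{equation}\label{Kbound}
\|\bar K(t,s)\|_{8|s}\le C\eps\rho_{s,t}.
\end{equation}

The Neumann series of \eqref{volterra} defines $R$ and shows that it is continuous in $s$. Moreover, $|R|\le\sum_{j\ge1}\bar K_j$, where
\[
\bar K_1=\bar K,\qquad \bar K_{j+1}(t,s)=|B_2|\int_s^t\bar K_j(t,q)\bar K(q,s)\dd q .
\]
We claim that $\|\bar K_j(t,s)\|_{4|s}\le(C_1\eps)^j\rho_s^{1/4}\rho_{s,t}^{3/4}$ for a suitable $C_1$. The case $j=1$ follows from \eqref{Kbound}. For the inductive step, condition first on $\Y_q$, for which $\bar K(q,s)$ is measurable. H\"older's inequality, \eqref{Kbound} and Lemma \ref{lem:error} then give
\[
\|\bar K_{j+1}(t,s)\|_{4|s}\le C\eps(C_1\eps)^j\int_s^t\rho_{s,q}^{5/4}\min\{\rho_s,(t-q)^{-1}\}^{3/4}\dd q .
\]
If $\rho_s(t-s)\le1$, the integral is at most $\rho_s=\rho_{s,t}$. Otherwise, split it at the midpoint. The first half is at most $C\rho_s^{1/4}(t-s)^{-3/4}$ by \eqref{integral}. The second is at most $C(t-s)^{-1}\le C\rho_s^{1/4}(t-s)^{-3/4}$. The claim follows if $C_1\ge1$ is large enough. Take $\eps_0=1/(2C_1)$ and sum over $j$.
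\end{proof}

Replacing $\rho_{s,t}$ by $(t-s)^{-1}$ in \eqref{Kbound} would leave a logarithmic divergence. The next proof avoids it by a Schur test with random weights.

\begin{thm}\label{thm:upper}
Let Assumptions \ref{a1}--\ref{a2} and \eqref{PD} hold. There are $\eps_0,C>0$, independent of $\Sigma_0$, such that $|\varphi|_1\le\eps_0$ implies
\[
\|z^v-z^0-L_0v\|\le C|\varphi|_1\|v\|\qquad\text{for all }v\in\mathcal V_\varphi .
\]
Consequently, $\big|\,\|L_\varphi\|-\|L_0\|\,\big|\le C|\varphi|_1$.
\end{thm}
\begin{proof}
Fix $v\in\mathcal V_\varphi$. Scalar multiples of $v$ need not be admissible, so we join $0$ to $v$ through the disturbances $v1_{[0,\tau]}$. Let $R^\tau$ be the kernel of Lemma \ref{lem:kernel} at $v1_{[0,\tau]}$.

Fix a sample path and $t$. Lemma \ref{lem:loop}(b) and continuity in $s$ give
\[
\sup_s|(R^{\tau'}-R^{\tau})(t,s)B_1|=O\Big(\int_\tau^{\tau'}|v|\Big),\qquad \tau<\tau'\le t.
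\]
The increment of $U(t)\Phi_t$ between the truncations at $\tau$ and $\tau'$ is therefore
\[
\int_\tau^{\tau'}R^s(t,s)B_1v_s\dd s+O\Big(\Big(\int_\tau^{\tau'}|v|\Big)^2\Big).
\]
Summing over finer and finer partitions of $[0,t]$ yields
\[
\eta_t=\int_0^tR^s(t,s)B_1v_s\dd s .
\]

Let $\rho$ and $\Y_s$ refer to the trajectory driven by $v$, and put $N_t=\int_0^t\rho_q\dd q$. Since $\int_0^t\rho_se^{-\alpha(N_t-N_s)}\dd s\le1/\alpha$, the Cauchy--Schwarz inequality gives
\[
|\eta_t|^2\le C\int_0^t|R^s(t,s)|^2e^{\alpha(N_t-N_s)}\rho_s^{-1}|v_s|^2\dd s .
\]
The trajectories driven by $v$ and $v1_{[0,s]}$ agree up to time $s$, so they have the same $\Y_s$ and $\rho_s$. Apply \eqref{Rbound} to the second and Lemma \ref{lem:clock} to the first. This gives
\[
\EE\big[|R^s(t,s)|^2e^{\alpha(N_t-N_s)}\bigm|\Y_s\big]\le C\eps^2\rho_s^{1/2}\rho_{s,t}^{3/2}(\rho_s/\rho_{s,t})^{1/4}.
\]
Because $v_s$ is $\Y_s$-measurable, \eqref{integral} implies
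\[
\|\eta\|^2\le C\eps^2\,\EE\int_0^T|v_s|^2\rho_s^{-1/4}\int_s^T\rho_{s,t}^{5/4}\,\dd t\,\dd s\le C\eps^2\|v\|^2 .
\]
The first assertion now follows from \eqref{diff}. The second follows because $L_0$ acts pathwise and deterministic disturbances are admissible.
\end{proof}

\section{The Limit of the $H_2/H_\infty$ Guarantee}\label{sec5}

We now show that \eqref{PD} cannot be dropped. The construction creates a rare event on which the posterior has two distant modes, separated along $\N$. The linear part of the sensor is too slow to tell them apart before the disturbance has changed their relative weights.

We use the following case of the Fujisaki--Kallianpur--Kunita theorem \cite{FKK}. Let $\dd y=h_t\dd t+\dd W$, with $h_t$ $\mathbb F$-progressive and square integrable, and let $\theta$ be bounded and $\mathcal F_0$-measurable. Then $\nu=y-\int\widehat h\,\dd t$ is a Brownian motion for $\{\Y_t\}$, and $m_t=\EE[\theta\mid\Y_t]$ satisfies
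\begin{equation}\label{fkk}
\dd m_t=\langle\Cov(\theta,h_t\mid\Y_t),\dd\nu_t\rangle .
\end{equation}

Call a disturbance \emph{simple} if it is the product of a bounded deterministic function supported in $[t_0,T]$ and the indicator of an event $\{\bar y^0|_{[0,t_0]}\in O\}$. Here $O$ is a nonempty open set of paths starting at zero, with Wiener-null boundary. Simple disturbances lie in $\mathcal V_\varphi$ by Lemma \ref{lem:loop}(c). By \eqref{ybar} and Girsanov's theorem, the law of $\bar y^0$ is equivalent to Wiener measure. Hence the event has positive probability, and $\partial O$ is almost surely avoided.

\begin{lem}\label{lem:construct}
Let Assumption \ref{a3} hold and let $U(0)\N\ne\{0\}$. For each $\varphi_0\in C_c^\infty$ and $\Gamma\ge1$, every neighborhood of $\varphi_0$ in $C_0^\infty$ contains a $\varphi$ for which some simple disturbance satisfies $\|z^v-z^0\|>\Gamma\|v\|$.
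\end{lem}
\begin{proof}
\emph{Step 1: the sensor.}
Choose $\zeta\in\N$ with $U(0)\zeta\ne0$, and put $\zeta_t=e^{At}\zeta$. Then
\begin{equation}\label{flat}
|E\zeta_t|\le Ct^2 .
\end{equation}
Choose a unit vector $c\in\RR^d$ such that $X_t=\Psi(t,0)\Sigma_0E^\top c$ has $\dot X_0\ne0$. Note that $X_t\neq0$ for all $t$. Choose $k\in\RR^n$ with $\langle k,\zeta\rangle\ne0$, $\langle k,\dot X_0\rangle\ne0$ and $B_1^\top k\ne0$. Finally, choose $v_*$ with $\langle k,B_1v_*\rangle=1$.

We fix parameters in this order: $\delta\in(0,1]$ and $a\in(0,1]$ small, then $\tau\le\min\{1,T\}$ small, then $\Lambda$ large, then $t_0\le\tau/8$ small. The constants $C,c_1,c_2,c_3$ do not depend on $\tau,\Lambda,t_0$.

For small $\tau$, the quantities $|U(t)\zeta_t|$, $|\langle k,\zeta_t\rangle|$ and $|\langle k,\dot X_t\rangle|$ are at least half their initial values on $[0,\tau]$. Also $\langle k,\Psi(t,s)B_1v_*\rangle\ge1/2$ for $s\le t\le\tau$. Let $I=[\tau/4,\tau/2]$. Averaging over $\lambda$ gives a value $\lambda\in[\tau^{-7/4},2\tau^{-7/4}]$ with
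\begin{equation}\label{kappa}
\int_I\sin^2\kappa_t\,\dd t\ge\tau/12,\qquad \kappa_t=\lambda\langle k,\zeta_t\rangle .
\end{equation}

Put $\vartheta(\omega)=\operatorname{sign}\langle\omega,\zeta\rangle$ for $\omega\in\RR^n$. Let $f$ be a large multiple of an even smooth bump function supported close to $\pm\lambda\zeta$, so that the probability measure $\mu\propto e^fN(0,\Sigma_0)$ satisfies
\[
\int\vartheta\,\dd\mu=0,\qquad \int|\omega-\lambda\vartheta(\omega)\zeta|^2\mu(\dd\omega)\le\tau .
\]
Since $\langle k,X_t\rangle$ is strictly monotone, there is a smooth compactly supported $\chi:\RR^n\to[0,1]$ that vanishes near $X_0$ and equals one near $\{X_t:t\in I\}$. Define
\[
\varphi(x)=\varphi_0(x)+\big[\Lambda^{-1}f(x-\Lambda X_0)+\delta\chi(x/\Lambda)\sin\langle k,x\rangle\big]c .
\]
For each $j$ we have $\limsup_{\Lambda\to\infty}|\varphi-\varphi_0|_j\le C_{j,k}\,\delta$. Thus $\varphi$ lies in the given neighborhood for small $\delta$ and large $\Lambda$, and $|\varphi|_1\le C$.

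\emph{Step 2: the rare event.}
Put $\theta=\vartheta(x_0-\Lambda X_0)$ and $m_t=\EE[\theta\mid\Y_t]$. Define $r_t$ by
\[
x_t=p_t+\lambda\theta\zeta_t+r_t,\qquad p_t=\Lambda e^{At}X_0+w_t .
\]
The process $p$ is observed, and $\dd r=Ar\,\dd t+D\,\dd\widetilde W$. Let
\[
G=\Big\{\sup_{t\le t_0}|\bar y^0_t|<2\Lambda,\quad|\bar y^0_{t_0}-\Lambda c|<t_0\Big\}.
\]
Fix $\Lambda$ and let $t_0\to0$. By Lemma \ref{lem:loop}(a) and Gronwall's inequality, $\int_0^{t_0}|\dot w^0|\to0$ uniformly on $G$. Both integrals in \eqref{ell} then tend to zero. Hence $\ell_{t_0}\to\Lambda\langle c,h(x'_0)\rangle$ in $L^2(\PP')$, uniformly on $G$ and with bounded exponential moments.

Under the limiting posterior, $\omega=x_0-\Lambda X_0$ has law proportional to
\[
\exp\big(f(\omega)+\Lambda\langle c,\varphi_0(x_0)\rangle+\Lambda\delta\chi(x_0/\Lambda)\sin\langle k,x_0\rangle\big)\,N(0,\Sigma_0)(\dd\omega).
\]
The last two terms of the exponent are $O(\Lambda)$, and they vanish when $|\omega|/\Lambda$ is small. The remaining region has Gaussian mass exponentially small in $\Lambda^2$. So, as $\Lambda\to\infty$, this law tends to $\mu$ in total variation weighted by $1+|\omega|^2$. For large $\Lambda$ and then small $t_0$, we therefore have on $G$
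\begin{equation}\label{prepared}
|m_{t_0}|\le\sqrt\tau,\qquad\EE[|r_{t_0}|^2\mid\Y_{t_0}]\le2\tau,\qquad|p_{t_0}-\Lambda X_{t_0}|\le1 .
\end{equation}

\emph{Step 3: the disturbance.}
Take the simple disturbance $v=(a/\tau)v_*1_G1_{[t_0,\tau]}$, and suppose that $\|z^v-z^0\|\le\Gamma\|v\|$. Write $\EE_G$ and $\|\cdot\|_{j,G}$ for the expectation and the $L^j$ norm conditional on $G$. The Cauchy--Schwarz inequality and the state equation give
\begin{equation}\label{contr}
\Big\|\int_0^\tau|u^v-u^0|\dd t\Big\|_{2,G}\le C\Gamma a,\qquad\sup_{t\le\tau}\|\bar w_t\|_{2,G}\le C\Gamma a,
\end{equation}
with $C$ independent of $a$.

The event $G$ is observed at time $t_0$ along both trajectories, so $\EE_G\eta_t=0$ for $t\ge t_0$. By \eqref{diff}, the variable $Z_t=\langle k,\bar w_t\rangle/2$ has $\EE_GZ_t\ge a/32$ on $I$. Since $\sin Z\ge Z-Z^2$, we get $\EE_G\sin Z_t\ge a/32-C\Gamma^2a^2$. Fix $a$ so that this is at least $a/64$. Then
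\begin{equation}\label{sinZ}
\EE_G\sin^2Z_t\ge(a/64)^2,\qquad t\in I .
\end{equation}

\emph{Step 4: the weights of the modes.}
Consider either trajectory on $[t_0,\tau]$, and put
\[
g_t=\tfrac12\big[\varphi(p_t+\lambda\zeta_t)-\varphi(p_t-\lambda\zeta_t)\big].
\]
By \eqref{prepared}, $\|r_t\|_{2,G}\le C\sqrt\tau$. By \eqref{flat}, $\lambda|E\zeta_t|\le C\tau^{1/4}$. Hence $h_t=h(x_t)$ is the sum of an observed term, the bounded term $\theta g_t$, and an error of $\|\cdot\|_{2,G}$ norm at most $C\tau^{1/4}$. It follows that
\[
\|h_t-\widehat h_t\|_{2,G}\le C,\qquad\|\Cov(\theta,h_t\mid\Y_t)-(1-m_t^2)g_t\|_{2,G}\le C\tau^{1/4}.
\]
Equations \eqref{fkk} and \eqref{prepared} give $\|m_t\|_{2,G}\le C\sqrt\tau$, so the factor $1-m_t^2$ may be replaced by one in the last bound. Insert $\dd\nu=\dd W+(h_t-\widehat h_t)\dd t$ in \eqref{fkk} and subtract the two trajectories. We obtain
\begin{equation}\label{mdiff}
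\|m^v_t-m^0_t-M_t\|_{1,G}\le C\tau^{3/4},\qquad M_t=\int_{t_0}^t\langle g^v_s-g^0_s,\dd W_s\rangle .
\end{equation}

\emph{Step 5: a lower bound for $M$.}
Along each trajectory, with its own disturbance,
\[
\frac{\dd}{\dd t}(p-\Lambda X)=(A+B_2U)(p-\Lambda X)+B_1v+B_2U(\lambda m_t\zeta_t+\widehat r_t).
\]
For fixed $\tau$, both $p-\Lambda X$ and its derivative are therefore bounded in $\|\cdot\|_{2,G}$, uniformly in $\Lambda$ and $t\in[t_0,\tau]$.

Let $t\in I$. With conditional probability tending to one as $\Lambda\to\infty$, uniformly in $t$, the points $p_t\pm\lambda\zeta_t$ lie in the region where $\varphi(x)=\delta\sin\langle k,x\rangle\,c$. In that case $g_t=\delta\sin\kappa_t\cos\langle k,p_t\rangle\,c$, and
\[
|g_t^v-g_t^0|^2=2\delta^2\sin^2\kappa_t\,\sin^2Z_t\,\big(1-\cos\langle k,p^v_t+p^0_t\rangle\big).
\]
After taking $\EE_G$ and integrating, the cosine term is the real part of $\int_Ie^{2i\Lambda\langle k,X_t\rangle}\Theta_\Lambda(t)\dd t$, where the functions $\Theta_\Lambda$ are uniformly bounded and uniformly Lipschitz. The phase has nonvanishing derivative. By the Arzel\`a--Ascoli theorem and the Riemann--Lebesgue lemma, this integral tends to zero.

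By \eqref{kappa} and \eqref{sinZ}, there is thus $c_1>0$ such that $\EE_GM_t^2\ge c_1\tau$ on $[\tau/2,\tau]$ for large $\Lambda$. The integrand of $M$ is bounded, so $\EE_GM_t^4\le C\tau^2$. H\"older's inequality gives $\|M_t\|_{1,G}\ge c_2\sqrt\tau$ on $[\tau/2,\tau]$, with $c_2>0$.

\emph{Step 6: conclusion.}
We have
\[
u^v_t-u^0_t=U(t)\big[\bar w_t+\lambda(m^v_t-m^0_t)\zeta_t+\widehat r^{\,v}_t-\widehat r^{\,0}_t\big].
\]
Combining \eqref{mdiff} with Step 5 yields, for some $c_3>0$,
\[
\EE_G\int_{\tau/2}^\tau|u^v-u^0|\dd t\ge c_3\lambda\tau^{3/2}-C\lambda\tau^{7/4}-C\ge c_3\tau^{-1/4}-C .
\]
For small $\tau$ this contradicts \eqref{contr}.
\end{proof}

\begin{thm}\label{thm:lower}
Let Assumptions \ref{a1}--\ref{a3} hold and let $U(0)\N\ne\{0\}$. Then $\|L_\varphi\|=\infty$ for a residual set of $\varphi\in C_0^\infty$. In particular, for every $j$ and $\eps>0$ there is such a $\varphi$ with $|\varphi|_j<\eps$.
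\end{thm}
\begin{proof}
Let $\mathcal O_\Gamma$ be the set of $\varphi\in C_0^\infty$ for which some simple disturbance satisfies $\|z^v-z^0\|>\Gamma\|v\|$. It is dense by Lemma \ref{lem:construct}.

To see that it is open, let $\varphi_i\to\varphi\in\mathcal O_\Gamma$. Build $v_i\in\mathcal V_{\varphi_i}$ from the same set $O$ and the same deterministic function as $v$. By Lemma \ref{lem:loop}(b), the undisturbed observations converge pathwise. Since $\partial O$ is almost surely avoided, $v_i=v$ eventually, almost surely. Thus $\|v_i\|\to\|v\|$ and the outputs converge pathwise. By Fatou's lemma, $\varphi_i\in\mathcal O_\Gamma$ for large $i$.

The gain is infinite on $\bigcap_{\Gamma\in\mathbb N}\mathcal O_\Gamma$, which is dense by Baire's theorem.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together give the following criterion.

\begin{cor}\label{cor:iff}
Let Assumptions \ref{a1}--\ref{a3} hold with $U$ constant. The following are equivalent:
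\begin{enumerate}
\item $\|L_\varphi\|<\infty$ for all $\varphi$ in a neighborhood of zero in $C_0^\infty$;
\item $\|L_\varphi\|=\|L_0\|+O(|\varphi|_1)$ as $|\varphi|_1\to0$;
\item $\ker E\cap\ker EA\subset\ker U$.
\end{enumerate}
\end{cor}

We turn to the Nash design of \cite[Theorem 12]{XYM}. Its costs are $J_1=\gamma^2\|v\|^2-\|z\|^2$ and $J_2=\|z\|^2$. Its gains are $U=-B_2^\top P_2$ and $V=-\gamma^{-2}B_1^\top P_1$, where $P_1(T)=P_2(T)=0$ and
\begin{equation}\label{ric}
\begin{aligned}
&\dot P_1+P_1(A+B_2U)+(A+B_2U)^\top P_1-Q^\top Q-U^\top U-\gamma^{-2}P_1B_1B_1^\top P_1=0,\\
&\dot P_2+P_2(A+B_1V)+(A+B_1V)^\top P_2+Q^\top Q-P_2B_2B_2^\top P_2=0 .
\end{aligned}
\end{equation}
If \eqref{ric} is solvable on $[0,T]$, then $\|L_0\|<\gamma$ \cite{LAH,XYM}.

The gain $U(t)$ is an analytic function of $T-t$, so there are two cases. Either \eqref{PD} holds for every solvable horizon, and Theorem \ref{thm:upper} preserves the level $\gamma$ for small $\varphi$. Or $U(0)\N\ne\{0\}$ outside a discrete set of horizons. For those horizons, under Assumption \ref{a3}, a generic sensor perturbation leaves no finite attenuation level. In both cases the equilibrium property survives approximately.

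\begin{prop}\label{prop:nash}
Let \eqref{ric} be solvable on $[0,T]$ and let $|\varphi|_0\le1$. At the strategies $(U\widehat x,V\widehat x)$, neither player can lower its cost by more than $C|\varphi|_0$ through an admissible deviation.
\end{prop}
\begin{proof}
The closed loop exists by Lemma \ref{lem:loop}, applied to the combined input. For an admissible pair, let $\Sigma^{u,v}_t$ be the covariance of $x_t-\widehat x_t$. It\^o's formula for $x^\top P_ix$ and orthogonality give
\begin{align*}
J_1(U\widehat x,v)&=b_1+\gamma^2\|v-V\widehat x\|^2+\textstyle\int_0^T\operatorname{tr}(\Xi_1\Sigma^{u,v})\dd t,\\
J_2(u,V\widehat x)&=b_2+\|u-U\widehat x\|^2+\textstyle\int_0^T\operatorname{tr}(\Xi_2\Sigma^{u,v})\dd t,
\end{align*}
where the constants $b_i$ and bounded matrices $\Xi_i$ do not depend on the inputs or on $\varphi$. It suffices to show that $|\Sigma^{u,v}_t-\Sigma_t|\le C|\varphi|_0$, where $\Sigma_t$ is the Kalman covariance.

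Applying the linear Kalman filter to \eqref{ybar} gives $\Sigma_t^{u,v}\le\Sigma_t+C|\varphi|_0I_n$. For the reverse bound, change measure so that $W+\int\varphi(x)\dd t$ is a Brownian motion. The density is within $C|\varphi|_0$ of one in $L^2$. Under the new measure the sensor is linear, so by Lemma \ref{lem:bayes} the error $x_t-\widehat x_t$ has second moment matrix at least $\Sigma_t$. Its fourth moment under $\PP$ is at most $16\EE|\xi_t|^4$. The Cauchy--Schwarz inequality gives $\Sigma_t^{u,v}\ge\Sigma_t-C|\varphi|_0I_n$.
\end{proof}

\begin{rmk}
Theorem \ref{thm:lower} concerns the exact conditional mean. Suppose instead that the linear Kalman filter, supplied with both inputs, is kept. Then \eqref{diff} holds with $|\eta_t|\le C|\varphi|_1\int_0^t|\bar w|\dd s$, and the gain is $\|L_0\|+O(|\varphi|_1)$ for every $U$. Under the hypotheses of Theorem \ref{thm:lower}, ignoring a small nonlinearity therefore preserves the guarantee, while filtering it optimally generically destroys it.
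\end{rmk}

\section{Examples}\label{sec6}

\subsection{The UAV Model}
The matrices $A$ and $E$ in the quadrotor example of \cite{XYM} describe two double integrators with measured altitude and pitch angle. Hence $\N=\{0\}$. With the independent noises of \eqref{sys}, Theorem \ref{thm:upper} applies to every gain $U$.

Now add a motor time constant $T_m>0$ to the vertical channel:
\[
A=\begin{bmatrix}0&1&0\\0&0&1/2\\0&0&-1/T_m\end{bmatrix},\quad
B_1=\begin{bmatrix}0\\0.1\\0\end{bmatrix},\quad
B_2=\begin{bmatrix}0\\0\\1/T_m\end{bmatrix},\quad
E=\begin{bmatrix}20&0&0\end{bmatrix}.
\]
Here $\N$ is spanned by $B_2$. Let $Q^\top Q>0$ and let \eqref{ric} be solvable. Then $P_2(0)>0$, so $U(0)B_2=-B_2^\top P_2(0)B_2\ne0$. Moreover,
\[
E(A+B_2U(0))\Sigma_0E^\top=400(\Sigma_0)_{12}.
\]
Theorem \ref{thm:lower} thus applies to every $\Sigma_0>0$ with $(\Sigma_0)_{12}\ne0$, however small $T_m$ is. An additional velocity or thrust sensor restores $\N=\{0\}$.

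\subsection{A Lower Bound for Every $H_2$-Optimal Controller}
Let $T=2$, $D=0$, $\Sigma_0=I_3$ and $z=(x_3,u)$, with
\begin{equation}\label{ex}
\dot x_1=v,\quad\dot x_2=0,\quad\dot x_3=x_2+u,\qquad
h(x)=\big(x_1+\eps\tanh x_1\tanh x_2,\ \eps\tanh^2x_2\big).
\end{equation}
In this subsection, numerical subscripts on vectors denote coordinates. The observation does not depend on $u$. By a \emph{controller} we mean any assignment $v\mapsto u^v$ of an admissible control to each admissible disturbance. For $\eps=0$, the controller $u=0$ is $H_2$-optimal and has gain zero.

\begin{thm}\label{thm:example}
Let $\eps>0$ in \eqref{ex}. If $u^0$ minimizes $\|z\|^2$ for $v=0$, then $\sup_{v\ne0}\|z^v-z^0\|/\|v\|=\infty$.
\end{thm}
\begin{proof}
The estimation error does not depend on $u$. Completing the square shows that the unique minimizer is
\[
u^0=-k_2\widehat x_2^{\,0}-k_3\widehat x_3^{\,0},\qquad k_2=1-1/\cosh(2-t),\quad k_3=\tanh(2-t).
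\]
Since $\widehat x_3^{\,0}=t\widehat x_2^{\,0}+\int_0^tu^0$, we have $\widehat x_2^{\,0}=-(u^0+k_3\int_0^tu^0)/(k_2+tk_3)$ on $[1,3/2]$. Replacing $u^0$ by $u^v$ in this expression gives a $\Y^v_t$-measurable variable. A finite gain would therefore imply
\begin{equation}\label{var}
\EE\int_1^{3/2}\operatorname{Var}\big(\widehat x_2^{\,0}(t)\bigm|\Y^v_t\big)\dd t\le C\|v\|^2 .
\end{equation}

Let $\omega=(x_1(0),x_2(0))$ and define the probability measures
\[
\mu_{t,b}(\dd\omega)\propto\exp\big(\langle b,h(\omega)\rangle-t|h(\omega)|^2/2\big)N(0,I_2)(\dd\omega).
\]
Then $\widehat x_2^{\,0}(t)=F_t(y^0(t))$, where $F_t(b)=\int\omega_2\,\dd\mu_{t,b}$.

Take $v=1_{\{y(1)\in O\}}1_{[1,2]}$ for a Borel set $O\subset\RR^2$. On $\{y(1)\in O\}$ we have $y^0(t)=y^v(t)-c_t(\omega)$, where
\[
c_t(\omega)=\int_1^t\big[h^s(\omega)-h(\omega)\big]\dd s,\qquad h^s(\omega)=h(\omega_1+s-1,\omega_2).
\]
Let $\beta$ be a planar Brownian motion started from zero at time $1$, and put
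\[
\mathcal L_t(\omega)=\exp\Big(\int_1^t\langle h^s(\omega),\dd\beta_s\rangle-\frac12\int_1^t|h^s(\omega)|^2\dd s\Big).
\]
By Bayes' formula, the integral in \eqref{var} has the following conditional expectation given $y(1)=b\in O$:
\[
\mathcal H(b)=\EE\int_1^{3/2}\frac{\iint\big|F_t(b+\beta_t-c_t(\omega))-F_t(b+\beta_t-c_t(\omega'))\big|^2\mathcal L_t(\omega)\mathcal L_t(\omega')\,\mu_{1,b}(\dd\omega)\mu_{1,b}(\dd\omega')}{2\int\mathcal L_t\,\dd\mu_{1,b}}\,\dd t .
\]
Since $O$ is arbitrary and $y(1)$ has a positive density, \eqref{var} gives $\mathcal H\le C$ almost everywhere. Choose points $b^j$ with $\mathcal H(b^j)\le C$, $b^j_1\to0$ and $b_2^j\to\infty$.

Let $\lambda_j$ be the mean of $|\omega_2|$ under the symmetric law proportional to $\exp(\eps b_2^j\tanh^2\omega_2)N(0,1)$. Under this law, and under its version weighted by $|\omega_2|$, we have $|\omega_2|\to\infty$ in probability. In particular, $\lambda_j\to\infty$.

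For $\theta=\pm1$, put $g_\theta(\omega_1)=\omega_1+\eps\theta\tanh\omega_1$. Under $\mu_{t,b^j+b}$, the pair $(\omega_1,\tanh\omega_2)$ converges in law to a pair $(\omega_1,\theta)$ with weights proportional to $\exp(b_1g_\theta-tg_\theta^2/2)N(0,1)(\dd\omega_1)$. If $\bar F_t(b_1)$ denotes the mean of $\theta$ under this limit, then
\[
F_t(b^j+b)/\lambda_j\longrightarrow\bar F_t(b_1)\quad\text{locally uniformly in }b .
\]
The function $\bar F_t$ is analytic and nonconstant. Indeed, if it were constant, uniqueness of Laplace transforms would give $g_1$ and $g_{-1}$ the same law under $N(0,1)$. But their second moments differ by $4\eps\,\EE[\omega_1\tanh\omega_1]>0$.

For fixed $t>1$ and $\beta$, both $\mathcal L_t>0$ and $c_t$ are bounded continuous functions of $(\omega_1,\tanh\omega_2)\in\RR\times[-1,1]$. Hence the integrand of $\mathcal H(b^j)/\lambda_j^2$ converges. In the limit, the first coordinate of $c_t$ is
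\[
\tfrac12(t-1)^2+\eps\theta\int_1^t\big[\tanh(\omega_1+s-1)-\tanh\omega_1\big]\dd s ,
\]
whose range contains an interval. The limiting law has full support and $\bar F_t$ is constant on no interval, so the limiting integrand is positive. Fatou's lemma gives $\liminf_j\mathcal H(b^j)/\lambda_j^2>0$. This contradicts $\mathcal H(b^j)\le C$.
\end{proof}

\section{Conclusion}\label{sec7}

For time-invariant plants with independent noises, the partially observed bounded real lemma extends to small smooth sensor nonlinearities when the feedback uses only estimates of $Ex$ and $EAx$. If the initial gain uses anything more, then under Assumption \ref{a3} a generic nonlinearity makes the incremental gain infinite. For the plant \eqref{ex}, the failure extends to all nominally $H_2$-optimal controllers.

The lower bounds use perturbations that depend on unmeasured coordinates. We have not determined the threshold for perturbations of the restricted form $\varphi(Ex)$, nor treated correlated process and sensor noise.

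\end{document}
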